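# The Exact Worst-Case Steady-State Error of Stochastic Exact Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact diffusion (also known as NIDS or D²) is a bias-corrected method for distributed optimization. With noisy gradients and a constant step-size, its worst-case steady-state error over smooth strongly convex costs has been bounded only in order of magnitude. This work gives an explicit bound that holds on every connected undirected network, and proves that it *equals* the worst-case time-averaged error on cycles, tori, hypercubes and all other walk-regular networks, over a wide range of step-sizes. The same formula gives the exact mean-square stability threshold under relative gradient noise. On arbitrary networks, the worst-case error is determined through second order in the step-size.

## I. Introduction

Consider $K\ge2$ networked agents that seek

$$w^\star=\arg\min_{w\in\mathbb R^M}\sum_{k=1}^K J_k(w),\qquad J_k(w)=\mathbb E\,Q_k(w;\xi_k).\tag{1}$$

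Each cost is $\nu$-strongly convex and $\delta$-smooth, and $\kappa=\delta/\nu$. Agent $k$ observes streaming data $\xi_{k,i}$ and averages with its neighbors through a combination matrix $A$ with eigenvalues $\lambda_j$. The gradient noise has an absolute component $\sigma^2$ and a relative component $\beta^2$.

Let $\lambda=\max_{j\ge2}|\lambda_j|$. Yuan, Alghunaim, Ying and Sayed [1, Theorem 1] proved that exact diffusion with step-size $\mu=O\big((1-\lambda)\nu/(\delta^2+\beta^2)\big)$ satisfies

$$\limsup_{i\to\infty}\frac1K\sum_{k=1}^K\mathbb E\|w_{k,i}-w^\star\|^2=O\Big(\frac{\mu\sigma^2}{K\nu}+\kappa^2\frac{\mu^2\sigma^2}{1-\lambda}\Big).\tag{2}$$

Later work refined this estimate. We ask how large the error can actually be, and at which noise level stability is actually lost.

### A. Main Results

We measure steady-state performance by

$$\mathrm{MSE}=\limsup_{n\to\infty}\frac1{nK}\sum_{i<n}\sum_{k=1}^K\mathbb E\|w_{k,i}-w^\star\|^2 .$$

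This equals the left side of (2) whenever the mean-square error converges. Let $\mathrm{MSE}^\star$ be its supremum over all dimensions, initial points, costs and noise processes that satisfy Assumptions 1 and 3 below with $\beta_k=\beta$ and $\sigma_k=\sigma$.

Throughout, $0<\mu<2/(\nu+\delta)$ and

$$a=\mu\nu,\qquad b=\mu\delta,\qquad c=1-\frac{a+b}2,\qquad m=\frac{b-a}2 .$$

For $\alpha\in(0,1]$ and $\gamma\in(m,1-c]$, define

$$S=\frac{1-\alpha+\sqrt{(1+\alpha+2\alpha c)^2-4\alpha^2\gamma^2}}2,\quad \phi=\frac{S+\sqrt{S^2-4\alpha c}}2,\quad g_\gamma(\alpha)=\frac{1-\phi^2}{\gamma^2-m^2},\tag{3}$$

and set

$$G=\min_{m<\gamma\le1-c}\ \frac1K\sum_{j=1}^K g_\gamma\Big(\frac{1+\lambda_j}2\Big).$$

Call $A$ *walk-regular* if each of its powers has a constant diagonal. Every vertex-transitive weighted network is walk-regular. For such networks, Theorem 2 shows that

$$\mathrm{MSE}^\star=\frac{\mu^2G\sigma^2}{1-\mu^2G\beta^2}\tag{4}$$

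and that the stability threshold is exactly $\mu^2G\beta^2=1$. This holds whenever

$$\mu\le c_0\min\Big\{\frac1\delta,\ (1-\lambda_2)\Big(\frac1\nu-\frac1\delta\Big)\Big\},\tag{5}$$

where $c_0>0$ is an absolute constant. For $\kappa\ge2$, the range (5) exceeds that of [1] by a factor of order at least $\kappa\min\{\kappa,1/(1-\lambda)\}$. Table I lists the results.

**Table I. Summary of results.**

| Network | Step-size | Conclusion |
|---|---|---|
| Any | $\mu<2/(\nu+\delta)$ | Explicit error bound and stability condition (Theorem 1) |
| Walk-regular | Range (5) | Exact error and exact threshold (Theorem 2) |
| Worst with given $K,\lambda$ | Range (5) | Optimal bound in the parameters of (2) (Corollary 1) |
| Any | $\mu\to0$ | Exact coefficients of $\mu$ and $\mu^2$ (Theorem 3) |

### B. Related work

Exact diffusion was introduced in [2] and, as NIDS, in [3], which allows network-independent step-sizes for exact gradients. After the stochastic analyses [1], [4], the works [5]–[7] obtained a transient time of order $K/(1-\lambda)$. Linear speedup for the closely related ProxSkip method is proved in [8].

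Bounds involving the whole spectrum are known for decentralized SGD [9], [10], and [11] expands its stationary bias and variance. For gradient tracking, [12] gives full-spectrum bounds, together with lower bounds that match the network factor up to constants on a family of networks. Spectral averages and large step-sizes therefore have precedents. The contribution here is the worst-case value itself and the exact threshold.

Our upper bound follows the sector-constraint method of [13], which was applied to distributed algorithms in [14] and to gradient noise in [15], [16]. We solve the resulting Lyapunov problem explicitly. Such certificates ignore most of the constraints that convexity imposes, so the main difficulty is to show that convex costs attain the bound.

For this step we borrow the interpolation viewpoint of performance estimation [17], which has decentralized and stochastic versions [18], [19]. Costs built from the squared distance to a convex hull appear in [20], and small-bias sets are from [21]. Exact finite-horizon results for single-agent SGD are given in [22].

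**Notation.** Local vectors are stacked as the rows of a $K\times M$ matrix, with Frobenius norm $\|\cdot\|$. The all-ones vector is $\mathbb 1$. Functions of symmetric matrices are defined spectrally. We write $\Pi_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$.

## II. Exact Diffusion Strategy

Let $\bar A=(I+A)/2$. From arbitrary deterministic points $\psi_{k,0}=w_{k,0}$, the agents run

$$\begin{aligned}
\psi_{k,i}&=w_{k,i-1}-\mu\nabla Q_k(w_{k,i-1};\xi_{k,i}),&&\textbf{(Adapt)}\\
\psi'_{k,i}&=\psi_{k,i}+w_{k,i-1}-\psi_{k,i-1},&&\textbf{(Correct)}\\
w_{k,i}&=\textstyle\sum_l\bar A_{lk}\,\psi'_{l,i}.&&\textbf{(Combine)}
\end{aligned}$$

The gradient noise is $s_{k,i}=\nabla Q_k(w_{k,i-1};\xi_{k,i})-\nabla J_k(w_{k,i-1})$. The history up to time $i$ is denoted by $\mathcal F_i$.

## III. Error Dynamics of Exact Diffusion

**Assumption 1 (Costs).** Each $J_k$ is twice differentiable and $\nu I\le\nabla^2J_k\le\delta I$, where $0<\nu<\delta$.

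**Assumption 2 (Combination matrix).** $A$ is symmetric and doubly stochastic, with $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_K>-1$.

**Assumption 3 (Gradient noise).** For all $i\ge1$ and $k\ne l$,

$$\mathbb E[s_{k,i}|\mathcal F_{i-1}]=0,\qquad \mathbb E[s_{k,i}s_{l,i}^{\mathsf T}|\mathcal F_{i-1}]=0,$$

$$\mathbb E[\|s_{k,i}\|^2|\mathcal F_{i-1}]\le\beta_k^2\|w_{k,i-1}-w^\star\|^2+\sigma_k^2 .$$

We put $\beta=\max_k\beta_k$ and $\sigma^2=\frac1K\sum_k\sigma_k^2$. As in [23], the noises of different agents need only be conditionally uncorrelated. This is weaker than the conditional independence assumed in [1].

### A. Error Dynamics

Define

$$x_{k,i}=w_{k,i}-w^\star,\qquad z_{k,i}=\psi_{k,i}-w_{k,i}+\mu\nabla J_k(w^\star),$$

$$\mathsf p_k(x)=x-\mu\big(\nabla J_k(w^\star+x)-\nabla J_k(w^\star)\big).$$

With $p_i=\mathsf p(x_i)$ evaluated row by row, the algorithm becomes

$$q_i=p_{i-1}-\mu s_i,\qquad x_i=\bar A(q_i-z_{i-1}),\qquad z_i=q_i-x_i.\tag{6}$$

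The rows of $z_i$ always sum to zero. By Assumption 1, the map $x\mapsto\mathsf p(x)-cx$ is $m$-Lipschitz. Hence $\mathsf p$ is $(1-a)$-Lipschitz and

$$\|p_i-cx_i\|\le m\|x_i\|.\tag{7}$$

### B. Transformed Error Dynamics

Let $e_j$ be orthonormal eigenvectors of $\bar A$, with eigenvalues $\alpha_j=(1+\lambda_j)/2$, and write $x^{(j)}=e_j^{\mathsf T}x$. For an eigenvalue $\alpha$, put $\ell=1-\alpha$ and $r=\ell/\alpha$.

Each mode of (6) evolves as $x^+=\alpha(q-z)$, $z^+=q-x^+$. Expansion gives

$$z^+-rx^+=z,\qquad \|x^+\|^2+\frac{\|z^+\|^2}r=\alpha\Big(\|q\|^2+\frac{\|z\|^2}r\Big).\tag{8}$$

In the mode $\alpha=1$ we have $z=0$, and all terms divided by $r$ are omitted.

Define the energy

$$\mathcal E=|(x,z)|^2=\|x\|^2+\sum_{j\ge2}\|z^{(j)}\|^2/r_j.$$

By (8), the noise-free update contracts this norm by the factor $\varrho=\max\{1-a,\sqrt{\alpha_2}\}<1$ (compare [3]). More generally, suppose $(\hat x_i,\hat z_i,\hat p_i)$ satisfies (6) with the same noise, with $\mathbb 1^{\mathsf T}\hat z_i=0$, and with arbitrary $\hat p_i$. Then

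$$|(x_i-\hat x_i,z_i-\hat z_i)|\le\varrho\,|(x_{i-1}-\hat x_{i-1},z_{i-1}-\hat z_{i-1})|+\|\hat p_{i-1}-\mathsf p(\hat x_{i-1})\|.\tag{9}$$

A scalar noise-free mode started from $p_{-1}=1$, $z_{-1}=0$ can be written as

$$x_t=\alpha(y_t-y_{t-1}),\qquad z_t=\ell y_t,\qquad y_{t+1}=\alpha y_t+p_t,\tag{10}$$

with $y_{-1}=0$ and $y_0=1$. When $p_t=cx_t$, the Yule–Walker equations for $y$ give

$$\sum_{t\ge0}x_t^2=H_c(\alpha):=\frac{2\alpha^2}{(1-\alpha c)(1+\alpha+2\alpha c)}.\tag{11}$$

**Lemma 1 (Modal gain).** The number $\phi$ in (3) is real, lies in $[\sqrt c,1)$, and satisfies

$$\alpha^2\gamma^2=(1-\phi)(1-\alpha c/\phi)(S+\alpha+\alpha c).\tag{12}$$

The gain $g_\gamma(\alpha)$ is nondecreasing in $\alpha$, and

$$g_{1-c}(\alpha)\le\frac{2(1-c)^2}{ab}H_c(\alpha)\le\frac{2\kappa}{b+r}.\tag{13}$$

**Lemma 2 (Fundamental identity).** Let $\epsilon=1-\phi$ and

$$L_\alpha(x,z)=\epsilon\Big[\frac{\phi}{\alpha^2}\|x\|^2+\frac1\alpha\Big(\|x\|^2+\frac{\|z\|^2}r\Big)+\frac c\phi\,\frac{\|z-rx\|^2}r\Big].$$

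Then, for all $x,z,q$,

$$L_\alpha(x^+,z^+)-L_\alpha(x,z)=\|q-cx\|^2-\gamma^2\|x\|^2-\Big\|\phi q-\frac c\phi x+\epsilon z\Big\|^2.\tag{14}$$

**Proof of Lemmas 1 and 2.** See Appendix A. ∎

### C. Realizable Error Dynamics

The lower bounds prescribe how the error should react to one noise sample, and then construct costs that produce this reaction. A *response* is an absolutely summable sequence of $K\times K$ matrices $(X_t,Z_t,P_t)_{t\ge0}$ with

$$X_t=\bar A(P_{t-1}-Z_{t-1}),\qquad Z_t=P_{t-1}-X_t,\qquad P_{-1}=I,\quad Z_{-1}=0.$$

Put $U_t=(1-a)X_t-P_t$ and $V_t=P_t-(1-b)X_t$, and define

$$C_k(T,T')=\sum_{t\ge0}[U_{T+t}V_{T'+t}^{\mathsf T}]_{kk},\qquad E_k=\sum_{t\ge0}[X_tX_t^{\mathsf T}]_{kk}.$$

**Lemma 3 (Realization by convex costs).** Suppose a response satisfies

$$C_k(T,T')\le C_k(0,0)\quad\text{for all }k\text{ and all }T,T'\ge0.\tag{15}$$

Let $\varsigma,\varepsilon>0$. There exist a finite dimension, costs satisfying Assumption 1, an initial point, and conditionally centered and uncorrelated noises with $\|s_{k,i}\|=\varsigma$, such that on every sample path

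$$\|x_{k,i}\|^2\ge\mu^2\varsigma^2(E_k-\varepsilon)\quad\text{for all }k\text{ and all }i\ge0.$$

**Proof.** See Appendix B. ∎

## IV. Mean-square Convergence

Assumptions 1–3 are in force from now on.

**Theorem 1 (Mean-square convergence).** Let $\gamma\in(m,1-c]$ and $g_k=[g_\gamma(\bar A)]_{kk}$, and suppose $\mu^2\max_kg_k\beta_k^2<1$. Then $\mathbb E\|x_i\|^2$ is bounded, it vanishes exponentially fast if $\sigma=0$, and

$$\mathrm{MSE}\le\frac{\mu^2\frac1K\sum_kg_k\sigma_k^2}{1-\mu^2\max_kg_k\beta_k^2}.\tag{16}$$

**Proof.** See Appendix A. ∎

**Theorem 2 (Exact error and stability threshold).** There is an absolute constant $c_0\in(0,1]$ such that the following holds for every walk-regular $A$ and every $\mu$ satisfying (5).

1. If $\mu^2G\beta^2<1$, then $\mathrm{MSE}^\star$ is given by (4).
2. If $\mu^2G\beta^2\ge1$ and $\sigma>0$, then $\mathrm{MSE}^\star=\infty$.
3. If $\mu^2G\beta^2>1$, there is a problem with $\sigma=0$ on which all iterates stay bounded away from $w^\star$.

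**Proof.** See Appendix C. ∎

**Corollary 1 (Optimal bound in terms of the spectral gap).** For $\lambda\in[0,1)$, let

$$G_\lambda=\min_\gamma\Big\{\frac1Kg_\gamma(1)+\frac{K-1}Kg_\gamma\Big(\frac{1+\lambda}2\Big)\Big\},$$

and suppose $\mu^2G_\lambda\beta^2<1$. Every network with $\lambda_2\le\lambda$ satisfies

$$\mathrm{MSE}\le\frac{\mu^2G_\lambda\sigma^2}{1-\mu^2G_\lambda\beta^2}.$$

If (5) holds with $\lambda$ in place of $\lambda_2$, then no smaller bound in terms of $K,\lambda,\mu,\nu,\delta,\beta,\sigma$ is valid.

**Proof.** Take the minimizing $\gamma$. Monotonicity of $g_\gamma$ gives $g_k\le G_\lambda$, so Theorem 1 applies. For optimality, apply Theorem 2 to $A=\lambda I+(1-\lambda)\mathbb 1\mathbb 1^{\mathsf T}/K$. ∎

**Remark 1 (Stability range).** By (13), $\mu^2G_\lambda\le2\mu/(K\nu)+4\kappa\mu^2/(1-\lambda)$. Every network is therefore stable for

$$\mu<\min\Big\{\frac2{\nu+\delta},\ \frac{K\nu}{4\beta^2},\ \frac1\beta\sqrt{\frac{1-\lambda}{8\kappa}}\Big\}.$$

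**Remark 2 (Scope).** The exact value concerns the time-averaged error in unrestricted dimension, and we do not compute $c_0$. The extremal noises depend on the past and are uncorrelated, but not independent, across agents. We do not claim the same exact value for independent noises. The next two propositions cover independent noise and individual iterates, up to constants.

**Proposition 1 (Independent Gaussian noise).** Let $A$ be walk-regular and $\beta=0$. For every $\mu<2/(\nu+\delta)$, the supremum of $\mathrm{MSE}$ over identical costs and i.i.d. Gaussian noises lies between $\frac12\mu^2G\sigma^2$ and $\mu^2G\sigma^2$.

**Proposition 2 (Individual iterates).** Let

$$B=\frac{\mu}{K\nu}+\frac{\kappa\mu^2}{\mu\delta+1-\lambda_2}.$$

If $\mu\le\min\{1/\delta,(1-\lambda_2)/\nu\}$ and $\beta^2B\le1/16$, then

$$\frac1K\mathbb E\|x_i\|^2\le\frac{9\,\mathcal E_0}K\Big(1-\frac{\mu\nu}2\Big)^i+72B\sigma^2 .$$

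**Proof of Propositions 1 and 2.** See Appendix D. ∎

The conditions of Proposition 2 hold when $\mu\le(1-\lambda)\nu/(32(\delta^2+\beta^2))$, which includes the range of [1]. So Proposition 2 implies (2).

### A. Well-connected Network

Let $A=\mathbb 1\mathbb 1^{\mathsf T}/K$ and $\beta=0$. Diffusion without the correction step is then centralized SGD, whose worst-case error is $\mu\sigma^2/(K\nu(2-\mu\nu))$. Theorem 3 below shows that the worst case of exact diffusion is larger by

$$\frac{(\kappa+3)(K-1)}{10K}\mu^2\sigma^2+o(\mu^2).$$

This quantifies the price of bias-correction that [1] inferred by comparing upper bounds.

### B. Sparsely-connected Network

For $\beta=0$ and $\sigma_k=\sigma$, relations (13) and (16) give

$$\mathrm{MSE}\le\frac{2\mu\sigma^2}{K\nu}+\frac{4\kappa\mu^2\sigma^2}K\sum_{j\ge2}\frac1{\mu\delta+1-\lambda_j}.$$

With uniform weights, the coefficient of $\mu^2\sigma^2$ is $O(\kappa K)$ on a cycle and $O(\kappa\log K)$ on a square torus. The corresponding coefficients in (2) are of order $\kappa^2K^2$ and $\kappa^2K$.

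## V. Mean-square Deviation Expression

The deviation formula in [1, Theorem 2] is of first order in $\mu$ and does not involve the topology. The next result finds the first two orders of the worst case, without any regularity of the network.

**Theorem 3 (Second-order expression).** Fix $A,\nu,\delta,\beta,\sigma$. As $\mu\to0$,

$$\mathrm{MSE}^\star=\frac{\mu\sigma^2}{2K\nu}+\mu^2\sigma^2\Bigg[\frac1{4K}+\frac{\beta^2}{4K^2\nu^2}+\frac{\kappa+3}{2K}\sum_{j\ge2}\frac{(1+\lambda_j)^2}{(1-\lambda_j)(5+3\lambda_j)}\Bigg]+o(\mu^2).\tag{17}$$

**Proof.** See Appendix E. ∎

By (11), the network term in (17) is $(\kappa+3)/4$ times that of the flattest quadratic cost $\frac\nu2\|w\|^2$.

## Appendix A. Proof of Theorem 1

**Proof of Lemma 1.** Since $\gamma\le1-c$, the radicand in $S$ is at least $(\ell+4\alpha c)(\ell+4\alpha)\ge(\ell+4\alpha\sqrt c)^2$. Hence

$$\ell+2\alpha\sqrt c\le S<1+\alpha c.$$

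On $[\sqrt c,1]$, the function $y+\alpha c/y$ increases from $(1+\alpha)\sqrt c\le S$ to $1+\alpha c$. It therefore takes the value $S$ in $[\sqrt c,1)$, at the larger root $\phi$.

The definition of $S$ gives $\alpha^2\gamma^2=(1+\alpha c-S)(S+\alpha+\alpha c)$, which is (12). Equivalently, $\gamma^2=F(\alpha,\phi)$, where

$$F(\alpha,y)=(1-y)\Big[\frac y{\alpha^2}+\frac1\alpha+\frac{rc}y-\frac{c^2(1+y)}{y^2}\Big].$$

The product $(1+\alpha c-S)(S+\alpha+\alpha c)$ decreases in $S$ for $S\ge\ell/2$. Thus $F(\alpha,y)<\gamma^2$ for $\phi<y\le1$. As $F$ is nonincreasing in $\alpha$, so is $\phi$. This proves monotonicity of $g_\gamma$.

With $s=\sqrt c$, relation (12) gives

$$\frac{1-\phi^2}{\gamma^2H_c(\alpha)}\le\frac{1-\alpha s^2}{1-\alpha s}\cdot\frac{1+\alpha+2\alpha s^2}{1+2\alpha s+\alpha s^2}\le(1+s)\cdot\frac2{1+s}=2.$$

After clearing denominators, the bound on each factor is linear in $\alpha$ and can be checked at $\alpha=0,1$. Finally, $(1-c)^2-m^2=ab$, $H_c\le1/(r+1-c)$ and $1-c\le b$. These give (13). ∎

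**Proof of Lemma 2.** By (8),

$$L_\alpha(x^+,z^+)=\epsilon\big[\phi\|q-z\|^2+\|q\|^2+(1+c/\phi)\|z\|^2/r\big].$$

On both sides of (14), the coefficients of $\|q\|^2$, $\langle q,x\rangle$, $\langle q,z\rangle$, $\langle x,z\rangle$ and $\|z\|^2$ are, respectively,

$$1-\phi^2,\qquad 0,\qquad -2\epsilon\phi,\qquad 2\epsilon c/\phi,\qquad -\epsilon^2.$$

The coefficients of $\|x\|^2$ agree because $\gamma^2=F(\alpha,\phi)$. ∎

**Proof of Theorem 1.** Let

$$\mathcal L_i=\frac1{\gamma^2-m^2}\sum_jL_{\alpha_j}(x_i^{(j)},z_i^{(j)})\ge0.$$

As a function of $q_i$, its quadratic part is $\langle q_i,g_\gamma(\bar A)q_i\rangle$. By Assumption 3, the noise adds $\mu^2\sum_kg_k\mathbb E\|s_{k,i}\|^2$ to its expectation. Sum (14) over the modes with $q=p_{i-1}$ and use (7). This gives

$$\mathbb E\mathcal L_i\le\mathbb E\mathcal L_{i-1}-\big(1-\mu^2\max_kg_k\beta_k^2\big)\mathbb E\|x_{i-1}\|^2+\mu^2\sum_kg_k\sigma_k^2 .$$

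Telescoping proves (16).

By (8), we also have

$$\mathbb E\mathcal E_i\le\varrho^2\,\mathbb E\mathcal E_{i-1}+\mu^2\beta^2\mathbb E\|x_{i-1}\|^2+\mu^2K\sigma^2.$$

Moreover, $\mathcal L$ is at most a constant multiple of $\mathcal E$. For small $\tau>0$, the quantity $\mathbb E(\mathcal L_i+\tau\mathcal E_i)$ therefore contracts geometrically, up to an additive multiple of $\sigma^2$. The remaining claims follow. ∎

## Appendix B. Proof of Lemma 3

Replacing $J_k$ by $t^2J_k(\cdot/t)$, and scaling the noise and initial point by $t$, scales all errors by $t$. We may thus assume $\mu\varsigma=1$. The construction depends on an integer $N$, and $o(1)$ refers to $N\to\infty$, uniformly over times and sample paths.

*Step 1: an alphabet.* We need a finite set $\Omega$ and unit vectors $f_l(\omega)$, for $l\le K$ and $\omega\in\Omega$, with two properties:

- For uniform $\omega$, $\mathbb Ef_l=0$, and $\mathbb Ef_kf_l^{\mathsf T}=0$ when $k\ne l$.
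- $|\langle f_l(\omega),f_l(\omega')\rangle|\le1/N$ when $\omega\ne\omega'$.

Take the group $\Omega=\{\pm1\}^n$. Draw $Kn^2$ of its characters independently and uniformly, and let $f_l$ list the $l$-th batch of $n^2$ characters, divided by $n$.

With probability tending to one as $n\to\infty$, the characters are distinct and nontrivial, which gives the first property. By Hoeffding's inequality, the second fails with probability at most $2K2^ne^{-n^2/(2N^2)}$. Fix a successful choice.

*Step 2: the noise.* Let $\omega_i$ be i.i.d. uniform letters for $i\ge1$, and fixed letters for $i\le0$. For each offset $h\in\{0,\dots,N-1\}$, cut time into blocks of length $N$ that begin at the times congruent to $h$ modulo $N$. Let $W_h(i)$ be the word read from the beginning of the current block through time $i$. Let $W_h^-(i)$ be this word without its last letter.

With $\mathbf b_\bullet$ denoting standard basis vectors, set

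$$\xi_{l,i}=N^{-1/2}\sum_h\mathbf b_l\otimes\mathbf b_h\otimes\mathbf b_{W_h^-(i)}\otimes f_l(\omega_i).$$

These are unit vectors in a finite-dimensional space. They are conditionally centered and conditionally uncorrelated across agents. We use the loss $Q_l(w;\xi)=J_l(w)-\xi^{\mathsf T}w/\mu$, so that $-\mu s_i=\xi_i$.

Let primes refer to any second sample path and time. Vectors of different agents are orthogonal, and

$$\langle\xi_{l,i},\xi'_{l,i'}\rangle=\frac1N\sum_h\mathbf 1\{W_h(i)=W_h'(i')\}+O(1/N).\tag{18}$$

*Step 3: a reference trajectory.* Put $\hat x_i=\sum_{t\ge0}X_t\xi_{i-t}$, and define $\hat z,\hat p,\hat u,\hat v$ from $Z,P,U,V$ in the same way. Then $(\hat x,\hat z,\hat p)$ satisfies (6), and $\hat u+\hat v=2m\hat x$. By (18) and summability,

$$\langle\hat u_{k,i},\hat v'_{k,i'}\rangle=\frac1N\sum_h\ \sum_{t,t'<\sqrt N}[U_tV_{t'}^{\mathsf T}]_{kk}\,\mathbf 1\{W_h(i-t)=W_h'(i'-t')\}+o(1).$$

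For all but $O(\sqrt N)$ offsets, both $W_h(i)$ and $W_h'(i')$ are longer than $\sqrt N$. Fix such an offset, and let $T,T'$ count the letters of the two words after their longest common prefix.

Stepping back in time deletes final letters. The indicator is therefore one exactly when $(t,t')=(T+s,T'+s)$ for some $s\ge0$. The inner sum is $C_k(T,T')+o(1)$. For the same path and time, $T=T'=0$. Thus (15) gives

$$\langle\hat u_{k,i},\hat v_{k,i}\rangle=C_k(0,0)+o(1),\qquad\langle\hat u_{k,i},\hat v'_{k,i'}-\hat v_{k,i}\rangle\le o(1).\tag{19}$$

The same computation gives $\|\hat x_{k,i}\|^2=E_k+o(1)$. Letting $T\to\infty$ in (15) shows that $C_k(0,0)\ge0$.

*Step 4: the costs.* For a closed convex set $\mathcal C$ containing $0$, the function

$$J_{\mathcal C}(w)=\frac\nu2\|w\|^2+\frac{\delta-\nu}2\operatorname{dist}(w,\mathcal C)^2$$

is $\nu$-strongly convex and $\delta$-smooth, and

$$w-\mu\nabla J_{\mathcal C}(w)=(1-b)w+2m\Pi_{\mathcal C}(w).\tag{20}$$

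Let $\mathcal C_k$ be the closed convex hull of $0$ and all possible values of $\hat v_{k,i}/(2m)$. Drop the indices $k,i$, and let $v^\circ=2m\Pi_{\mathcal C_k}(\hat x)$. This is the projection of $\hat u+\hat v$ onto $2m\mathcal C_k$. The projection inequality and (19) give

$$\|v^\circ-\hat v\|^2\le\langle\hat u,v^\circ-\hat v\rangle\le o(1).$$

By (20), $\hat x-\mu\nabla J_{\mathcal C_k}(\hat x)=\hat p+o(1)$.

Convolve $J_{\mathcal C_k}$ with a smooth probability density supported in a ball of radius $1/N$. The result satisfies Assumption 1, and the gradient changes by at most $\delta/N$. Add a linear term to obtain a cost $J_k$ with $\mu\nabla J_k(0)=\hat z_{k,0}$. The rows of $\hat z_0$ sum to zero, so $w^\star=0$.

Starting at $w_0=\hat x_0$, we have $(x_0,z_0)=(\hat x_0,\hat z_0)$. Linear terms do not affect $\mathsf p_k$, so $\|\hat p_i-\mathsf p(\hat x_i)\|=o(1)$. Now (9) gives $\|x_i-\hat x_i\|=o(1)$, which proves the lemma. ∎

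## Appendix C. Proof of Theorem 2

The upper bound is Theorem 1, because every function of a walk-regular matrix has a constant diagonal.

For the lower bound, use in each mode the feedback that cancels the last square in (14):

$$p_t=\rho x_t-\frac\epsilon\phi z_t,\qquad\rho=\frac c{\phi^2}\in(c,1].$$

Then (10) becomes

$$y_{t+1}=(1+\alpha\rho-\ell/\phi)\,y_t-\alpha\rho\,y_{t-1}.\tag{21}$$

For $\alpha<1$ this recursion is stable. Indeed, $0<\alpha\rho<1$, and its characteristic polynomial equals $\ell/\phi>0$ at $1$ and $(2S-\ell)/\phi>0$ at $-1$.

Put $u_t=(1-a)x_t-p_t$, $v_t=p_t-(1-b)x_t$ and $C(T,T')=\sum_tu_{T+t}v_{T'+t}$. We have $u_tv_t=m^2x_t^2-(p_t-cx_t)^2$ and $L_\alpha(x_0,z_0)=1-\phi^2$. Summing (14) along a stable mode therefore gives

$$g_\gamma(\alpha)=\sum_{t\ge0}x_t^2+\frac{C(0,0)}{\gamma^2-m^2}.\tag{22}$$

**Lemma 4 (Correlation decay).** There is an absolute constant $c_0\in(0,1]$ with the following property. Suppose

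$$\alpha<1,\qquad b\le c_0,\qquad ab\le4c_0\ell m,\qquad 0\le(1-c)^2-\gamma^2\le a^2.$$

Then $C(0,0)>0$, and $C(T,T')\le(1-a)^{T+T'}C(0,0)$ for all $T,T'\ge0$.

**Proof.** If no such constant exists, there is a sequence of counterexamples with $b\to0$, $ab/(\ell m)\to0$ and $\ell\to\ell_*\in[0,1]$. Along it, $a=o(\ell)$, $a^2=o(\ell m)$ and $\phi,\rho\to1$. We show that the conclusion eventually holds.

Let $h=1-\rho$, $D_t=y_t-y_{t-1}$ and $n=T+T'$. Then

$$u_t=\alpha(h-a)D_t+\frac{\epsilon\ell}\phi y_t,\qquad v_t=\alpha(b-h)D_t-\frac{\epsilon\ell}\phi y_t,\tag{23}$$

where

$$h-a=m-(\rho-c),\qquad b-h=m+(\rho-c),\qquad \rho-c=\rho(1+\phi)\epsilon\sim2\epsilon.$$

*Case 1: $\ell_*>0$.* By (12), $\epsilon\ell\le\alpha^2b^2$. Since $b^2=ab+2mb$, we get $\epsilon=o(\alpha m)$. The characteristic roots of (21) converge to numbers of modulus $\sqrt{1-\ell_*}<1$.

Hence $u/(\alpha m)$ and $v/(\alpha m)$ are dominated by a fixed decaying geometric sequence. Both converge termwise to the same sequence, whose first term is nonzero.

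Geometric domination proves the claim for all $n$ beyond a fixed number. For each of the finitely many remaining pairs with $n\ge1$, Cauchy–Schwarz gives $\lim C(T,T')/C(0,0)<1$, while $(1-a)^n\to1$. This settles the case.

*Case 2: $\ell_*=0$.* We use the identity

$$\alpha^2\big((1-c)^2-\gamma^2\big)=(\alpha\phi h-\epsilon\ell)^2-\epsilon\ell(1+3\alpha\rho\phi).$$

Both sides equal $S^2-\ell S-\alpha(\ell+c+3\alpha c)$, by (12) and the relations $S=\phi(1+\alpha\rho)$, $c=\rho\phi^2$. The left side lies in $[0,a^2]$, and the right side is $(1+o(1))h^2-(4+o(1))\epsilon\ell$. Hence

$$\epsilon\ell\le(\tfrac14+o(1))h^2,\qquad h^2=o(\ell).\tag{24}$$

We claim that eventually $h>a$, and that $ah/(h-a)=o(\ell)$. If $h\ge2a$, the ratio is at most $2a$. If $h<2a$, then $\epsilon=O(a^2/\ell)=o(m)$. In that case $h-a\sim m$, and the ratio is $O(a^2/m)=o(\ell)$. The claim also gives $\rho-c<m$, so $b-h\ge2(\rho-c)$.

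By (23), $u$ and $v$ are positive multiples of $D+\vartheta_1y$ and $D+\vartheta_2y$, where

$$0\le\vartheta_1=\frac{\epsilon\ell}{\alpha\phi(h-a)}\le(\tfrac14+o(1))h+o(\ell),\qquad 0\le-\vartheta_2=\frac{\epsilon\ell}{\alpha\phi(b-h)}\le(\tfrac14+o(1))\ell .$$

Let $\Gamma=1-\alpha\rho=\ell+\alpha h$. Then $\vartheta_1-\vartheta_2\le(\frac14+o(1))\Gamma$, and $\Gamma=o(\sqrt\ell)$ by (24).

The characteristic equation of (21) is

$$(\Lambda-1)^2+(\Gamma+\ell/\phi)(\Lambda-1)+\ell/\phi=0.$$

Its roots are therefore $\Lambda=Re^{\mathrm i\theta}$ and $\bar\Lambda$, with $R^2=1-\Gamma$, $\theta\sim\sqrt\ell$ and $1-\operatorname{Re}\Lambda=O(\Gamma)$. We have $y_t=\operatorname{Im}\Lambda^{t+1}/\operatorname{Im}\Lambda$. So, for $s=1,2$, the sequence $D_t+\vartheta_sy_t$ is a positive multiple of $R^t\cos(\theta t+\eta_s)$, where

$$\eta_s=\arctan\frac{(1+\vartheta_s)^{-1}-\operatorname{Re}\Lambda}{\operatorname{Im}\Lambda}.$$

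Thus $\eta_1,\eta_2\to0$, and $\eta=\eta_1-\eta_2$ satisfies $|\eta|\theta\le(\frac14+o(1))\Gamma$.

Summing geometric series shows that $C(T,T')$ is a positive multiple, independent of $T,T'$, of

$$R^n\Big[\cos\big(\theta(T-T')+\eta\big)+\operatorname{Re}\big(\Xi e^{\mathrm i\theta n}\big)\Big],\qquad\Xi=\frac{\Gamma e^{\mathrm i(\eta_1+\eta_2)}}{1-\Lambda^2}=(1+o(1))\frac{\mathrm i\Gamma}{2\theta}.$$

At $T=T'=0$ the bracket is $1+o(1)$. Its first term exceeds its value there by at most $|\eta|\theta n$. Its second term does so by at most $(\frac1{2\pi}+o(1))\Gamma n$, because $-\sin x\le x/\pi$ and $|e^{\mathrm ix}-1|\le x$ for $x\ge0$. These estimates are uniform in $T,T'$.

Since $\frac12-\frac14-\frac1{2\pi}>\frac1{12}$ and $a=o(\Gamma)$, eventually

$$\frac{C(T,T')}{C(0,0)}\le e^{-\Gamma n/2}\Big(1+\big(\tfrac14+\tfrac1{2\pi}+o(1)\big)\Gamma n\Big)\le e^{-\Gamma n/12}\le(1-a)^n .$$

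This settles the second case. ∎

**Balancing the modes.** In the mode $\alpha=1$, write $\rho_1$ for $\rho$. Here $x_t=\rho_1^t$, and (12) reads

$$(1-c)^2-\gamma^2=c(1-\rho_1)^2/\rho_1.\tag{25}$$

Use (25) to parametrize $\gamma$ by $\rho_1\in[1-a,1]$. The right side is at most $a^2<ab$, so $\gamma>m$. By (5), Lemma 4 applies to every mode $j\ge2$. For $\rho_1<1$, the first mode has

$$C^{(1)}(T,T')=-\frac{(\rho_1-1+a)(\rho_1-1+b)}{1-\rho_1^2}\,\rho_1^{T+T'}.$$

At $T=T'=0$, this vanishes for $\rho_1=1-a$ and tends to $-\infty$ as $\rho_1\to1$. The other $C^{(j)}(0,0)$ are positive and continuous on $[1-a,1]$. We can therefore choose $\rho_1\in(1-a,1)$ with $\sum_jC^{(j)}(0,0)=0$. For this choice, with $n=T+T'$,

$$\sum_jC^{(j)}(T,T')\le\big((1-a)^n-\rho_1^n\big)\sum_{j\ge2}C^{(j)}(0,0)\le0 .$$

Form the response $X_t=\sum_jx_t^{(j)}e_je_j^{\mathsf T}$, and likewise $Z_t$ and $P_t$. These matrices are functions of $A$, so walk-regularity gives $C_k=\frac1K\sum_jC^{(j)}$. Thus (15) holds. By (22), $E_k=\frac1K\sum_jg_\gamma(\alpha_j)\ge G$.

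For any $0<G'<G$ and $\varsigma>0$, Lemma 3 gives a problem with $\|s_{k,i}\|=\varsigma$ and $\|x_{k,i}\|^2\ge\mu^2G'\varsigma^2$ at all times. It satisfies Assumption 3 whenever

$$\varsigma^2(1-\mu^2G'\beta^2)\le\sigma^2.$$

If $\mu^2G\beta^2\le1$ and $\sigma>0$, take equality and let $G'\uparrow G$. If $\mu^2G\beta^2>1$, every $\varsigma$ is admissible once $G'$ is close to $G$. Statement 1 with $\sigma=0$ follows from Theorem 1. This proves all three statements. ∎

## Appendix D. Proof of Propositions 1 and 2

**Proof of Proposition 1.** The upper bound is Theorem 1. For the lower bound, write $w=(t,\zeta)\in\mathbb R\times\mathbb R^{M-1}$. Give every agent the cost $J_{\mathcal C}$ for the cone $\mathcal C=\{\sqrt\kappa\|\zeta\|\le t\}$. Let the noise be $\mathcal N(0,\sigma^2I/(M-1))$ in the $\zeta$ coordinates.

Let $\zeta_i$ be the stationary solution of (6) with feedback $p=c\zeta$. By (11) and walk-regularity, $\zeta_{k,i}$ is an isotropic Gaussian vector with

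$$\mathbb E\|\zeta_{k,i}\|^2=R^2:=\frac{\mu^2\sigma^2}K\sum_jH_c(\alpha_j).$$

Set $t_0=mR/\sqrt{ab}$, $\hat x_{k,i}=(t_0,\zeta_{k,i})$ and $\hat p_{k,i}=(t_0,c\zeta_{k,i})$. This trajectory satisfies (6), with the first coordinate of $\hat z$ equal to zero.

When $\|\zeta\|=R$, the decomposition

$$2m\hat x=(bt_0,m\zeta)+(-at_0,m\zeta)$$

is orthogonal, with the first vector in $\mathcal C$ and the second in its polar cone. In that case (20) gives $\mathsf p_k(\hat x)=\hat p$. In general, Lipschitz continuity bounds the residual by $2\big|\|\zeta\|-R\big|$, whose second moment is at most $8R^2/(M-1)$.

Smooth the cost as in Appendix B, keeping its minimizer at $0$, and apply (9) in mean square. As $M\to\infty$ and the smoothing radius vanishes,

$$\mathrm{MSE}\to R^2+t_0^2=\frac{(1-c)^2}{ab}R^2\ge\tfrac12\mu^2G\sigma^2,$$

where the last step is (13). ∎

**Proof of Proposition 2.** Let $\tau=b/(2-a)\in[b/2,b]$. For $r\ge0$, put $\eta=\tau^2/(\tau+r)$. Then $1-\eta\ge r/(\tau+r)$, so

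$$\frac{(1-\tau)^2}{1-\eta}+\frac{\tau^2}\eta=1+\frac{(\tau-\eta)^2}{\eta(1-\eta)}\le1+r.$$

Also $c=(1-a/2)(1-\tau)$ and $b/2=(1-a/2)\tau$. Jensen's inequality now gives

$$\eta\|p\|^2\le\frac{\eta c^2}{1-\eta}\|x\|^2+\|p-cx\|^2\le\Big(1-\frac a2\Big)^2(1+r)\eta\|x\|^2+\|p-cx\|^2-\frac{b^2}4\|x\|^2.$$

Apply this with $r=0$ to the first mode, and with $r=r_2$ to all the others. From now on, $\eta,r,\ell$ refer to $\alpha_2$. Split $\mathcal E=\|x^{(1)}\|^2+\mathcal E^\perp$ and define

$$\mathcal W=\tau\|x^{(1)}\|^2+(1+r)\eta\,\mathcal E^\perp\le\tau\mathcal E.$$

We have $\alpha_2\le1-a/2$ and $b^2/4-m^2\ge ab/4$. So (7) and (8) give

$$\mathbb E\mathcal W_i\le\Big(1-\frac a2\Big)\mathbb E\mathcal W_{i-1}-\frac{ab}4\mathbb E\|x_{i-1}\|^2+\mu^2\Big(\frac\tau K+\eta\Big)\mathbb E\|s_i\|^2 .$$

Since $\mu^2(\tau/K+\eta)\le2abB$, the negative term absorbs the relative noise. Hence

$$\mathbb E\mathcal W_i\le\tau Y_i,\qquad Y_i=(1-a/2)^i\mathcal E_0+8KB\sigma^2.$$

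If $\ell\le4b$, then $(1+r)\eta\ge\tau^2/(\tau+\ell)\ge\tau/9$. Thus $\mathbb E\mathcal E_i\le9Y_i$, as required.

If $\ell>4b$, then (7), (8) and Young's inequality give

$$\mathbb E\mathcal E_i^\perp\le\Big(1-\frac\ell2\Big)\mathbb E\mathcal E_{i-1}^\perp+\Big(\frac{3m^2}\ell+\mu^2\beta^2\Big)\big(Y_{i-1}+\mathbb E\mathcal E_{i-1}^\perp\big)+\mu^2K\sigma^2.$$

Here $\mu^2\le3\ell B$, so $3m^2/\ell+\mu^2\beta^2\le\ell/4$. Induction gives $\mathbb E\mathcal E_i^\perp\le3Y_i$, and therefore $\mathbb E\mathcal E_i\le4Y_i$. ∎

## Appendix E. Proof of Theorem 3

Let $H_1$ be (11) with $c=1$, so that

$$H_1(\alpha_j)=\frac{2(1+\lambda_j)^2}{(1-\lambda_j)(5+3\lambda_j)}.$$

Put $\Delta_k=\sum_{j\ge2}H_1(\alpha_j)e_{j,k}^2>0$, and let $\bar\Delta$ be the average of the $\Delta_k$.

*Upper bound.* Choose $\gamma$ by (25) with $\rho_1=1-a$. By (22), $g_\gamma(1)=1/(2a-a^2)$. Also $\gamma^2-m^2\sim a(b-a)$, so $\gamma^2/(\gamma^2-m^2)\to(\kappa+3)/4$. For $\alpha<1$, relation (12) gives $(1-\phi^2)/\gamma^2\to H_1(\alpha)$. Thus

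$$g_k=\frac1{K(2a-a^2)}+\frac{\kappa+3}4\Delta_k+o(1).$$

Substitution into (16) gives the right side of (17).

*Lower bound.* We may assume $\sigma>0$. Fix $\vartheta\in(0,1)$. Let $d\in\mathbb R^K$ have entries $d_k=\vartheta Kam\Delta_k$ and average $\bar d$, and let $\rho=1-a+\bar d$. We superpose two noise-free solutions of (6).

The first, $X_t^\circ$, starts from $P_{-1}=I-\mathbb 1\mathbb 1^{\mathsf T}/K$, $Z_{-1}=0$, and uses $P_t=cX_t^\circ$. It is symmetric and satisfies $X_t^\circ\mathbb 1=0$.

The second is a vector sequence $\chi_t\in\mathbb R^K$. It starts from $p_{-1}=\mathbb 1$, $z_{-1}=0$, and uses

$$p_t=c\chi_t+\rho^t(m\mathbb 1+d).$$

The average of $\chi_t$ is exactly $\rho^t$. Its other modes are exponentially stable, uniformly as $\mu\to0$, and are driven by $O(\mu^2\rho^t)$. Hence $\chi_{k,t}=\rho^t(1+O(\mu^2))$, uniformly in $t$.

The sum $X_t=X_t^\circ+\chi_t\mathbb 1^{\mathsf T}/K$ defines a response, and all cross terms in $C_k$ and $E_k$ vanish. The first part contributes $mX_t^\circ$ to both $U_t$ and $V_t$. The second part has

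$$u_{k,t}=-d_k\rho^t(1+O(\mu)),\qquad v_{k,t}=2m\rho^t(1+O(\mu)).$$

Therefore, uniformly in $T,T'$,

$$\frac{C_k(T,T')}{m^2}=\sum_t[X^\circ_{T+t}X^\circ_{T'+t}]_{kk}-(\vartheta+o(1))\Delta_k\,\rho^{T+T'}.$$

At $(0,0)$ the sum is $\Delta_k+o(1)$, by (11). The $k$-th rows of $X_t^\circ$ converge as $\mu\to0$ and decay at a uniform geometric rate, and the row at $t=0$ is fixed and nonzero. The argument of Case 1 in Lemma 4 therefore gives a constant $\iota>0$ such that, for small $\mu$, the sum is at most $(1-\iota)\Delta_k\rho^{T+T'}$ at every other pair. For those pairs,

$$\frac{C_k(T,T')}{m^2\Delta_k}\le\max\{0,\,1-\iota-\vartheta+o(1)\},\qquad\text{while}\qquad\frac{C_k(0,0)}{m^2\Delta_k}=1-\vartheta+o(1).$$

So (15) holds for small $\mu$. Moreover,

$$E_k=\Delta_k+\frac1{K(1-\rho^2)}+o(1)=\frac1{K(2a-a^2)}+\Delta_k+\vartheta\,\frac{\kappa-1}4\bar\Delta+o(1).$$

Apply Lemma 3 with $\varepsilon=\mu$ and

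$$\varsigma^2=\frac{\sigma^2}{1-\mu^2\beta^2(\min_kE_k-\mu)}=\sigma^2\Big(1+\frac{\mu\beta^2}{2K\nu}+O(\mu^2)\Big).$$

The resulting problem satisfies Assumption 3, and its error is at least $\mu^2\varsigma^2\big(\frac1K\sum_kE_k-\mu\big)$. Expanding in $\mu$ and then letting $\vartheta\uparrow1$ proves (17). ∎
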